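# Regret Minimization in Repeated Games with Non-Additive Performance Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

When performance is a sum over stages, Hannan's theorem lets a player match his best fixed action against any opponent. Mannor and Shimkin showed that this fails for the reward per unit time in games with variable stage duration. We characterize what can be guaranteed under an arbitrary continuous criterion of the stream of outcomes. The criterion may depend on the order of the outcomes, and need not be convex or smooth.

Three quantities are shown to coincide: the least regret against fixed actions that can be secured in all finite games, the least regret that can be secured by ordinary linear regret minimization with a utility adapted to the player's own past outcomes, and the gap between online and offline choice from menus of lotteries. Every guarantee that holds in all games can therefore be obtained from bandit feedback, without knowledge of the game.

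We then give a necessary and sufficient condition for this common value to vanish, that is, for Hannan's theorem to hold. For Lipschitz criteria the regret is either $O(n^{-1/2})$ in every game, or bounded away from zero in one specific two-action game. In the variable-duration model, no continuous unit-free measure of the reward rate admits no-regret strategies, and among moving averages exactly the exponential ones do. A modification of the averaging weights restores Hannan's theorem in its almost sure form.

**JEL Classification:** C73; C44; D81.

**Keywords:** no-regret strategies, Hannan consistency, non-additive criteria, variable duration games, competitive analysis, bandit feedback.

## 1 Introduction

Suppose that player 1 plays a finite game repeatedly against an opponent about whom nothing is assumed. Each stage produces an outcome, and player 1 evaluates the resulting stream of outcomes by some criterion. How close can he come to the performance of the action that turns out to be best in hindsight, and how should he play?

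If the criterion is the average of a utility, Hannan (1957) showed that he need not fall behind at all. A large theory rests on this additive case, including bandit feedback, swap regret and changing comparators (see Cesa-Bianchi and Lugosi, 2006). Mannor and Shimkin (2008) examined one of the smallest departures from it: stages have action-dependent durations, and the criterion is the reward per unit time. They found that no-regret strategies need not exist. Their opponent lets player 1 choose for a while, and then continues in a way that makes the earlier choice wrong. They developed weaker guarantees, and asked about optimal guarantees, about strategies that resemble fictitious play, and about incomplete observation.

Other non-additive criteria have since been studied, mostly one class at a time. Examples are sample path constraints (Mannor et al., 2009), global costs (Even-Dar et al., 2009), knapsacks (Immorlica et al., 2022) and quasi-sums (Cabrera Pacheco et al., 2024). Bernstein and Shimkin (2015) treat several such problems together by attaining convex relaxations of their targets. Rakhlin et al. (2011) give general upper bounds on the minimax regret. Bhatia and Sridharan (2020) do so for systems with dynamics, with matching lower bounds on certain classes of instances.

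Closest to our main theorem is the work of Kesselheim and Singla (2020) on $\ell_p$ norms of vector costs. They feed a linear regret minimizer with prices computed from the player's own load, and obtain competitive ratios of the optimal order, which is also the order known for online load balancing. Such prices are familiar from primal-dual online algorithms (Buchbinder and Naor, 2009).

We show that this method is exactly optimal for every continuous criterion. Whatever can be guaranteed against the best fixed action in all finite games can be guaranteed by a linear regret minimizer, for instance smooth fictitious play, whose utility is revised from time to time in view of the player's own outcomes. The optimal guarantee also equals the value of a problem of competitive analysis, in which the player sees his current options before choosing and is compared with the best sequence of choices. Upper and lower bounds thus pass between the two settings without loss.

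We also identify the criteria for which Hannan's theorem holds. An opponent of the kind used by Mannor and Shimkin turns out to be the only obstruction. For a differentiable criterion the condition is that the marginal utility of the present outcome be determined by the past, up to a nonnegative factor.

The proofs use two known devices. One is the passage from a repeated game to a deterministic game on paths, as in Vieille (1992). The other is steering the real play toward a simulated one. This is the control with a guide of Krasovskii and Subbotin (1988), and it also underlies the algorithm of Bernstein and Shimkin (2015). Our main step is to run the guide against a finite family of artificial alternatives that are built from the player's own outcomes. Its steering direction then becomes a utility that works in all games at once.

Section 2 presents the model. The main theorem is stated in Section 3 and proved in Section 4. Section 5 characterizes the criteria that admit no-regret strategies, and Section 6 applies the results to variable stage durations. Section 7 discusses their scope.

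## 2 Model Formulation

Let $\Omega$ be a finite set of *outcomes* and let $\Delta\subset\mathbb R^\Omega$ be the set of *lotteries* over $\Omega$. Outcomes are identified with the vertices of $\Delta$. A *stream* of length $s$ is a measurable map $z:[0,s]\to\Delta$, defined up to null sets. We write $Z(t)=\int_0^t z$, and compare streams of equal length by

$$d(z,z')=\max_t\|Z(t)-Z'(t)\|_\infty .$$

Let $\mathcal Z$ be the space of streams of length one. A sequence $(\xi_1,\dots,\xi_N)\in\Delta^N$ is identified with the element of $\mathcal Z$ that equals $\xi_b$ on the $b$-th *block* $[(b-1)/N,b/N]$. Given $N$ and $z\in\mathcal Z$, we denote the sequence of block averages of $z$ by $\bar z=(\bar z_1,\dots,\bar z_N)$.

**Lemma 2.1 (Basic properties of streams)**

(i) *For a closed convex set $C\subset\Delta$, the $C$-valued streams of a given length form a compact set.*

(ii) $d(z,\bar z)\le 1/N$.

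(iii) *Let $(\mathcal G_k)$ be a filtration, and let the outcome $\omega_k$ be $\mathcal G_{k+1}$-measurable, with conditional law $\pi_k$ given $\mathcal G_k$. Then*
$$\mathbb E\,d\big((\omega_k)_{k\le n},(\pi_k)_{k\le n}\big)\le 2|\Omega|/\sqrt n .$$

**Proof:** A stream is $C$-valued if and only if all difference quotients of $Z$ lie in $C$. This condition is closed, so (i) follows from the Arzelà–Ascoli theorem. In (ii), the two primitives agree at the ends of the blocks. For (iii), apply Doob's $L^2$ inequality to each coordinate of $\sum_k(\omega_k-\pi_k)$. □

A *game form* $\Gamma=(I,J,o)$ consists of finite action sets for player 1 (P1) and player 2 (P2), and an outcome map $o:I\times J\to\Omega$. At stages $k=1,\dots,n$ the players choose $i_k$ and $j_k$ simultaneously, possibly at random. Unless stated otherwise, both know $\Gamma$ and $n$ and observe all past actions. The play determines the *realized stream* and one *alternative stream* for each $i\in I$:

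$$z=\big(o(i_k,j_k)\big)_{k\le n},\qquad a^i=\big(o(i,j_k)\big)_{k\le n}.$$

We denote by $\Gamma_K$ the game form with $I=\{1,\dots,K\}$, $J=\Omega^K$ and $o(i,j)=j(i)$.

A *regret function* is any continuous map $L:\mathcal Z\times\mathcal Z\to\mathbb R$. The number $L(z,a)$ is P1's regret at obtaining $z$ when $a$ was available. Define

$$\mathrm{Reg}_n=\max_{i\in I}L(z,a^i),\qquad R_n(\Gamma)=\inf_{\sigma^1}\sup_{\sigma^2}\mathbb E\,\mathrm{Reg}_n ,$$

where $\sigma^1,\sigma^2$ range over the strategies of the two players. The least regret that can be secured in all games is

$$v(L)=\sup_\Gamma\ \limsup_{n\to\infty}R_n(\Gamma).$$

In this definition P1 may tailor his strategy to $\Gamma$.

A *criterion* is a continuous function $F:\mathcal Z\to\mathbb R$. Its usual regret function is $L(z,a)=F(a)-F(z)$. For $L(z,a)=cF(a)-F(z)$, the inequality $v(L)\le0$ says that the competitive ratio $c$ is achievable. Requirements at intermediate times can be included by taking a maximum over these times.

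In a variable-duration game, each outcome has a reward $r(\omega)$ and a duration $\tau(\omega)>0$. The reward rate $\rho_n=\sum_k r_k/\sum_k\tau_k$ is the criterion

$$F(z)=\frac{r\cdot Z(1)}{\tau\cdot Z(1)}, \tag{2.1}$$

and $\max_iF(a^i)$ is the best-response envelope of Mannor and Shimkin (2008).

By compactness, $L$ has a concave nondecreasing modulus of continuity $\psi$, with $\psi(0+)=0$:

$$|L(z,a)-L(z',a')|\le\psi\big(\max\{d(z,z'),d(a,a')\}\big).$$

We fix $L$ and $\psi$ throughout Sections 3 and 4.

## 3 Adapted Utilities and the Optimal Guarantee

We introduce two quantities whose definitions involve neither game forms nor randomization.

**Definition 3.1 (Adapted utility)** *An adapted utility $u$ consists of a number of blocks $N$, a tolerance $\gamma>0$, and maps $u_b:\Delta^{b-1}\to[-1,1]^\Omega$ for $b=1,\dots,N$. For $a,z\in\mathcal Z$, write $a\le_u z$ if*

$$u_b(\bar z_1,\dots,\bar z_{b-1})\cdot(\bar a_b-\bar z_b)\le\gamma\quad\text{for all } b.$$

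*Set*

$$m(L)=\inf_u\ \sup\{L(z,a):a\le_u z\}.$$

Thus P1 fixes an expected utility for each block, in view of his own earlier outcomes only. The relation $a\le_u z$ says that in each block he did almost as well as $a$ for that utility. This is what a standard no-regret strategy provides.

**Definition 3.2 (Menu game)** *In each of $N$ rounds, P2 offers a finite nonempty set $A_b\subset\Delta$. After seeing it, P1 picks $\xi_b\in\operatorname{conv}A_b$. His loss is*

$$\max\{L(\xi,a):a_b\in A_b\text{ for all }b\}.$$

*Let $p_N(L)$ be the infimum, over deterministic strategies of P1, of his worst-case loss.*

This is the setting of competitive analysis. P1 has no uncertainty about the present round, but he is compared with an offline player who knows all the menus.

**Theorem 3.3 (Main theorem)** *For every regret function $L$,*

$$v(L)=m(L)=\lim_{N\to\infty}p_N(L).$$

Since an adapted utility depends only on P1's own outcomes, results for additive payoffs carry over to all regret functions.

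**Corollary 3.4 (Bandit feedback and stronger benchmarks)**

(i) *For each $I$ and $n\ge2$, P1 has a strategy that uses only his own past actions and outcomes, and does not depend on $J$ or $o$, with the following property. In every game form and against every opponent, with probability at least $1-1/n$,*

$$\mathrm{Reg}_n\le v(L)+3\psi\Big(C\big(|I||\Omega|\ln^2 n/n\big)^{1/5}\Big),$$

*where $C$ is an absolute constant.*

(ii) *With full observation, P1 can secure expected regret at most $v(L)+o(1)$ when the alternatives are all the streams $(o(\phi(i_k),j_k))_k$ with $\phi:I\to I$. The same holds when the alternatives are generated by all action sequences with at most $s_n$ changes of action, for any given $s_n=o(n)$.*

With full observation, the value is approached at the classical rate.

**Proposition 3.5 (Rate of convergence)** *For every game form and every $n$, with $D=(|I|+1)|\Omega|$,*

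$$R_n(\Gamma)\le v(L)+2\psi\Big(4\sqrt{\ln(2D)/n}\Big).$$

## 4 Proof of the Main Theorem

### 4.1 The Announced Game

Fix $K$ and $N$. In round $b=1,\dots,N$ of the *announced game*, P2 announces $\alpha_b=(\alpha_b^1,\dots,\alpha_b^K)\in\Delta^K$. Then P1 chooses a probability vector $x_b$ and obtains $\xi_b=\sum_ix_b(i)\alpha_b^i$. His loss is $\max_iL(\xi,\alpha^i)$.

This game has perfect information, compact action sets and a continuous loss. By backward induction it has a value $W_{K,N}$, and both players have optimal deterministic strategies.

**Lemma 4.1** $W_{K,N}\le p_N(L)$ *and* $W_{K,N}\le v(L)+\psi(1/N)$.

**Proof:** For the first inequality, P1 treats each announcement as a menu.

For the second, consider $\Gamma_K$ with $n$ a multiple of $N$. P2 simulates his optimal strategy in the announced game. When it announces $\alpha_b$, he draws his actions in block $b$ independently from $\alpha_b^1\otimes\dots\otimes\alpha_b^K$. At the end of the block he takes $x_b$ to be the empirical distribution of P1's actions in that block. Then $\max_iL(\xi,\alpha^i)\ge W_{K,N}$ on every play.

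Let $\hat z$ be the $n$-stage stream that equals $\alpha_b^{i_k}$ at each stage $k$ of block $b$. Its block averages are the $\xi_b$, so $d(\hat z,\xi)\le1/N$. Apply Lemma 2.1(iii), with $\mathcal G_k$ generated by the past and $i_k$. It shows that $\mathbb E\,d(z,\hat z)$ and all $\mathbb E\,d(a^i,\alpha^i)$ tend to zero, uniformly over the strategies of P1. By Jensen's inequality,

$$R_n(\Gamma_K)\ge W_{K,N}-\psi(1/N+o(1)).$$

Let $n\to\infty$. □

### 4.2 Following a Guide

For $q=(q^0,q^1,\dots,q^K)\in(\mathbb R^\Omega)^{K+1}$, define

$$H(q)=\max_{\alpha\in\Delta^K}\Big[\min_{1\le i\le K}q^0\cdot\alpha^i+\sum_{i=1}^Kq^i\cdot\alpha^i\Big]. \tag{4.1}$$

Put $D=(K+1)|\Omega|$. A sequence $y_b=(y_b^0,\dots,y_b^K)\in\Delta^{K+1}$, $b\le N$, defines $K+1$ streams $y^0,\dots,y^K$.

**Lemma 4.2** *There is a rule that computes from $y_1,\dots,y_{b-1}$ a vector $q_b$ with $\|q_b\|_1\le1$, such that for every sequence $y_1,\dots,y_N$,*

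$$\max_{i\ge1}L(y^0,y^i)\le W_{K,N}+\psi\Bigg(\sqrt{\frac{2\ln(2D)}N}+\frac1N\max_{0\le l\le N}\sum_{b\le l}\big(\langle q_b,y_b\rangle-H(q_b)\big)\Bigg).$$

**Proof:** The rule simulates a play $\tilde y_b=(\tilde\xi_b,\tilde\alpha_b)$ of the announced game, which we call the guide. Let

$$E_l=\sum_{b\le l}(y_b-\tilde y_b),\qquad \Phi(E)=\frac1\eta\ln\sum_{c=1}^D\big(e^{\eta E(c)}+e^{-\eta E(c)}\big),\qquad \eta=\sqrt{\frac{2\ln(2D)}N}.$$

Set $q_b=\nabla\Phi(E_{b-1})$, so that $\|q_b\|_1\le1$. In the guide, P2 announces a maximizer $\tilde\alpha_b$ of (4.1) for $q=q_b$, and P1 replies by his optimal strategy. Therefore

$$\max_iL(\tilde\xi,\tilde\alpha^i)\le W_{K,N}. \tag{4.2}$$

Since $\tilde\xi_b$ is a convex combination of the $\tilde\alpha_b^i$, we have $q_b^0\cdot\tilde\xi_b\ge\min_iq_b^0\cdot\tilde\alpha_b^i$. Hence

$$\langle q_b,\tilde y_b\rangle\ge H(q_b). \tag{4.3}$$

Hoeffding's lemma gives $\Phi(E+e)\le\Phi(E)+\langle\nabla\Phi(E),e\rangle+\eta/2$ whenever $\|e\|_\infty\le1$. Also $\Phi(0)=\ln(2D)/\eta$ and $\|E\|_\infty\le\Phi(E)$. Summing and using (4.3), we obtain

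$$\|E_l\|_\infty\le\sqrt{2N\ln(2D)}+\sum_{b\le l}\big(\langle q_b,y_b\rangle-H(q_b)\big).$$

Each stream $y^i$, $0\le i\le K$, is within distance $\max_l\|E_l\|_\infty/N$ of its counterpart in the guide. The claim now follows from (4.2). □

The terms in the sum are nonpositive when $y_b^0$ is at least as good as every $y_b^i$ for the utility $-q_b^0$. This will be our adapted utility. As it stands, it depends on the $K$ alternatives. We next replace these by alternatives that P1 can generate himself.

### 4.3 A Finite Family of Alternatives

Let $\Pi_C$ denote the Euclidean projection onto a closed convex set $C$.

**Lemma 4.3** *For every integer $M\ge2$ there is a set $\Lambda\subset\mathbb R^\Omega$ of at most $(3M^2)^{|\Omega|}$ points with the following property. For any $\ell$, any closed convex sets $C_1,\dots,C_\ell\subset\Delta$ and any points $a_b\in C_b$, some $\lambda\in\Lambda$ satisfies*

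$$\Big\|\frac1\ell\sum_{b=1}^\ell\big(\Pi_{C_b}(\lambda)-a_b\big)\Big\|_2\le\frac2M .$$

**Proof:** Let $\Lambda$ be a $(1/M)$-net of the Euclidean ball of radius $M$. The volume bound gives such a net with at most $(1+2M^2)^{|\Omega|}$ points.

For $c\in\prod_bC_b$ put $e(c)=\frac1\ell\sum_b(a_b-c_b)$, and let $c$ minimize

$$\frac1\ell\sum_b\|c_b\|_2^2+M^2\|e(c)\|_2^2 .$$

The objective is at most $1$ at $a$, so $\|e(c)\|_2\le1/M$. Put $\lambda^*=M^2e(c)$, which has norm at most $M$. The gradient of the objective with respect to $c_b$ is $\frac2\ell(c_b-\lambda^*)$. The first-order condition therefore says that $c_b=\Pi_{C_b}(\lambda^*)$ for every $b$. Since projections are nonexpansive, the point of $\Lambda$ nearest to $\lambda^*$ has the required property. □

**Proposition 4.4** *Let $M\ge2$, $K=|\Lambda|^M$, $D=(K+1)|\Omega|$ and $N\ge2M^2\ln(2D)$. There is an adapted utility $u$, with $N$ blocks and tolerance $1/M$, such that*

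$$a\le_u z\quad\Longrightarrow\quad L(z,a)\le W_{K,N}+2\psi(5/M).$$

**Proof:** Divide the blocks into $M$ consecutive groups, each containing at most $2N/M$ blocks. Let $\kappa(b)$ be the group of block $b$. Index the $K$ alternatives by the tuples $i=(\lambda_1,\dots,\lambda_M)\in\Lambda^M$.

Given $z$, we define a sequence $(y_b)$ recursively. Compute $q_b$ from $y_1,\dots,y_{b-1}$ by Lemma 4.2, and set

$$u_b=-q_b^0,\qquad C_b=\{\alpha\in\Delta:u_b\cdot(\alpha-\bar z_b)\le1/M\},$$

$$y_b^0=\bar z_b,\qquad y_b^i=\Pi_{C_b}(\lambda_{\kappa(b)}).$$

The set $C_b$ is closed and convex, and contains $\bar z_b$. By induction, $y_b$ is a function of $\bar z_1,\dots,\bar z_b$. Thus $u_b$ is a function of $\bar z_1,\dots,\bar z_{b-1}$, and $u$ is an adapted utility.

Since $y_b^i\in C_b$ for every $i$, we have $q_b^0\cdot y_b^0\le\min_{i\ge1}q_b^0\cdot y_b^i+1/M$. By (4.1), this implies $\langle q_b,y_b\rangle\le H(q_b)+1/M$. Lemma 4.2 and the lower bound on $N$ give

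$$L(\bar z,y^i)\le W_{K,N}+\psi(2/M)\quad\text{for all } i. \tag{4.4}$$

Now let $a\le_u z$, which means that $\bar a_b\in C_b$ for every $b$. Apply Lemma 4.3 to each group, and let $i$ be the resulting tuple. The primitives of $\bar a$ and $y^i$ differ by at most $2/M$ at the end of every group. Each group has length at most $2/M$, so $d(\bar a,y^i)\le4/M$.

As $N\ge M$, Lemma 2.1(ii) yields $d(a,y^i)\le5/M$ and $d(z,\bar z)\le1/M$. Hence $L(z,a)\le L(\bar z,y^i)+\psi(5/M)$, and (4.4) completes the proof. □

### 4.4 Completion of the Proofs

**Proof of Theorem 3.3:** Proposition 4.4 and Lemma 4.1 give, for every $M\ge 2$,

$$m(L)\le v(L)+3\psi(5/M),\qquad m(L)\le\liminf_Np_N(L)+2\psi(5/M).$$

Letting $M\to\infty$ shows that $m(L)\le v(L)$ and $m(L)\le\liminf_Np_N(L)$.

Conversely, fix an adapted utility $u$ and let $n\ge8N/\gamma$. Let $S_b$ be the set of stages whose intervals lie entirely in block $b$. P1 can compute $u_b$ before the first stage of $S_b$. The remainder of the block has length at most $2/n$, and contributes at most $4N/n\le\gamma/2$ to $u_b\cdot(\bar a_b-\bar z_b)$. Thus two $n$-stage streams satisfy $a\le_u z$ whenever

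$$\sum_{k\in S_b}u_b\cdot(a_k-z_k)\le\frac{\gamma n}{2N}\quad\text{for all } b. \tag{4.5}$$

In the menu game with $n$ rounds, P1 ensures (4.5) for all selections $a$ by picking, in each round of $S_b$, an element of the menu that maximizes $u_b$.

In a game form, let him run the exponential weights algorithm (logistic fictitious play) on $S_b$, with stage payoff $u_b\cdot o(i,j)$. Its regret is $O(\sqrt{n\ln(|I|/\delta)})$ with probability at least $1-\delta$, against any opponent (Cesa-Bianchi and Lugosi, 2006, Chapter 4). So (4.5) holds for all the $a^i$ with probability tending to one, uniformly over the strategies of P2.

Since $L$ is bounded, both $\limsup_np_n(L)$ and $v(L)$ are at most $\sup\{L(z,a):a\le_u z\}$. Take the infimum over $u$. □

**Proof of Corollary 3.4:** (i) Use the utility of Proposition 4.4 with the least admissible $N$, so that $N=O(|\Omega|M^3\ln M)$. On each $S_b$ run the algorithm Exp3.P of Auer et al. (2002), which needs only the payoffs $u_b\cdot z_k$. Over $\ell$ stages, against any opponent, its regret is $O(\sqrt{\ell|I|\ln(|I|\ell/\delta)})$ with probability at least $1-\delta$ (see also Cesa-Bianchi and Lugosi, 2006, Chapter 6).

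Take $\delta=1/(nN)$. Then (4.5) holds for all the $a^i$ with probability at least $1-1/n$, provided that $n\ge C'|I||\Omega|M^5\ln^2n$ for a suitable absolute constant $C'$. On this event $\mathrm{Reg}_n\le v(L)+3\psi(5/M)$, by Proposition 4.4 and Lemma 4.1. Choose the largest admissible $M$. If no $M\ge2$ is admissible, the claim is trivial for large $C$, because $\psi(1)$ bounds the oscillation of $L$.

(ii) Fix $u$. On each $S_b$ run an algorithm with sublinear swap regret (Blum and Mansour, 2007), or exponential weights over the $e^{o(n)}$ action sequences with at most $s_n$ changes. By the Azuma–Hoeffding inequality, (4.5) holds for all the stated alternatives with probability tending to one. Now let $u$ approach the infimum $m(L)$ sufficiently slowly with $n$. □

**Proof of Proposition 3.5:** Apply Lemma 4.2 with $K=|I|$, $N=n$ and $y_k=(z_k,a_k^1,\dots,a_k^K)$. By the minimax theorem,

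$$H(q)=\min_x\max_{\alpha\in\Delta^K}\sum_i\big(x(i)q^0+q^i\big)\cdot\alpha^i, \tag{4.6}$$

where $x$ ranges over the mixed actions of P1. Let P1 draw $i_k$ from a minimizer for $q=q_k$. Conditionally on the past and on $j_k$, the mean of $\langle q_k,y_k\rangle$ is then at most $H(q_k)$, and its variance is at most $1$.

By Doob's inequality, the maximum over $l$ in Lemma 4.2 has expectation at most $2\sqrt n$. Jensen's inequality gives

$$\mathbb E\,\mathrm{Reg}_n\le W_{K,n}+\psi\Big(\big(\sqrt{2\ln(2D)}+2\big)/\sqrt n\Big).$$

The claim follows from Lemma 4.1 and $\ln(2D)\ge1$. □

## 5 Existence of No-Regret Strategies

Let $F$ be a criterion and let $L(z,a)=F(a)-F(z)$. Games with a single action show that $v(L)\ge0$. We say that $F$ *admits no regret* if $v(L)=0$. By Theorem 3.3, this holds exactly when myopic maximization of a suitable adapted utility is arbitrarily close to optimal. We now give a test that refers to $F$ alone.

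### 5.1 The Dominance Condition

We write concatenation of streams as juxtaposition, and $\mu^s$ for the constant stream $\mu$ of length $s$. For streams $x,a$ of equal length $t\le1$, say that $x$ *dominates* $a$, written $x\succeq a$, if

$$F(xw)\ge F(aw)\quad\text{for every stream } w \text{ of length } 1-t .$$

This relation is transitive and closed. It is preserved when the same stream is appended to both sides.

**Condition (D).** *For every stream $h$ of length $t\in[0,1)$, every $s\in(0,1-t]$ and all $\mu,\nu\in\Delta$, there is a stream $c$ of length $s$, with values in the segment $[\mu,\nu]$, such that $hc\succeq h\mu^s$ and $hc\succeq h\nu^s$.*

In words, a player who is offered two known lotteries for a while can mix them so as to match both, whatever happens afterwards.

**Theorem 5.1** *For any criterion $F$, the following are equivalent:*

(a) *$F$ admits no regret;*

(b) $\liminf_nR_n(\Gamma_2)\le0$;

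(c) *Condition (D) holds.*

We first extend (D) from two lotteries to any finite menu.

**Lemma 5.2** *Assume (D). For $h,s$ as in (D) and any finite nonempty $A\subset\Delta$, there is a stream $c$ of length $s$, with values in $C=\operatorname{conv}A$, such that $hc\succeq h\alpha^s$ for all $\alpha\in A$.*

**Proof:** By transitivity, it suffices to find, for any two $C$-valued streams $a,a'$ of length $s$, a $C$-valued stream $c$ with $hc\succeq ha$ and $hc\succeq ha'$.

Suppose first that $a=a_1\cdots a_N$ and $a'=a'_1\cdots a'_N$, where the pieces are constant and have length $s/N$. By (D), we can choose $C$-valued pieces $c_1,\dots,c_N$ in turn so that $hc_1\cdots c_b$ dominates both $hc_1\cdots c_{b-1}a_b$ and $hc_1\cdots c_{b-1}a'_b$. Then

$$hc_1\cdots c_N\ \succeq\ hc_1\cdots c_{N-1}a_N\ \succeq\ \cdots\ \succeq\ ha_1\cdots a_N, \tag{5.1}$$

and likewise for $a'$.

In general, apply this construction to the block averages of $a$ and $a'$, and let $N\to\infty$. By Lemma 2.1(i), the resulting streams have a $C$-valued limit point $c$. Since dominance is closed, $c$ is as required. □

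**Proof of Theorem 5.1:** Clearly (a) implies (b).

*(c) implies (a).* In the menu game, P1 uses Lemma 5.2 to build a stream $c_b$ of length $1/N$, with values in $\operatorname{conv}A_b$, such that

$$c_1\cdots c_b\succeq c_1\cdots c_{b-1}\alpha^{1/N}\quad\text{for all }\alpha\in A_b .$$

He picks the average of $c_b$ as $\xi_b$. As in (5.1), $F(c_1\cdots c_N)\ge F(a)$ for every selection $a$ from the menus. Lemma 2.1(ii) gives $p_N(L)\le\psi(1/N)$, so $v(L)=0$ by Theorem 3.3.

*(b) implies (c).* Suppose that (D) fails at $(h,s,\mu,\nu)$. Then

$$c\ \mapsto\ \max_w\Big[\max\{F(h\mu^sw),F(h\nu^sw)\}-F(hcw)\Big] \tag{5.2}$$

is continuous and positive on the compact set of $[\mu,\nu]$-valued streams of length $s$. It is therefore at least some $\epsilon>0$. Let P2 play in $\Gamma_2$ as follows, with fresh randomization at each stage.

1. At a stage contained in $[0,t]$, he draws $\omega$ from the average of $h$ over that stage and plays $(\omega,\omega)$.
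2. At a stage contained in $[t,t+s]$, he draws his action from $\mu\otimes\nu$. Let $c$ equal $\mu$ or $\nu$ on that stage, according as P1 plays $1$ or $2$. Let $c=\mu$ on the rest of $[t,t+s]$.
3. He selects a maximizer $w$ in (5.2) for this $c$. On $[t+s,1]$ he plays as in the first phase, with $w$ in place of $h$.

At most two stages straddle the phases, and there he plays arbitrarily. By Lemma 2.1, the streams $z$, $a^1$ and $a^2$ are within expected distance $O(n^{-1/2})$ of $hcw$, $h\mu^sw$ and $h\nu^sw$, whatever P1 does. Hence $\liminf_nR_n(\Gamma_2)\ge\epsilon$. □

Together with Proposition 3.5, this yields a dichotomy for Lipschitz criteria. Either $R_n(\Gamma)=O(\sqrt{\ln(2|I||\Omega|)/n})$ in every game form, or the regret in $\Gamma_2$ is eventually bounded away from zero.

**Example 5.3** Let a scalar state evolve from a fixed initial value by $\dot y=\sum_\omega z_t(\omega)f_\omega(t,y)$, where the $f_\omega$ are bounded and Lipschitz. Let $F$ be a nondecreasing function of the whole trajectory $y(\cdot)$, continuous in the uniform norm. Examples are the terminal value and the running minimum of wealth under nonlinear returns.

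The trajectory depends continuously on $z$, by the Arzelà–Ascoli theorem and uniqueness of solutions. Given $\mu$ and $\nu$, the solution of $\dot y=\max\{\mu\cdot f,\nu\cdot f\}$ is generated by a $\{\mu,\nu\}$-valued stream. By the comparison theorem for scalar equations, it stays above the two constant alternatives, and continues to do so under any common continuation. So (D) holds, and $F$ admits no regret.

### 5.2 Differentiable Criteria

Call $F$ *differentiable* if there is a continuous map $g:[0,1]\times\mathcal Z\to\mathbb R^\Omega$, with coordinates summing to zero, such that for all $z,z'$,

$$F(z')-F(z)=\int_0^1\!\!\int_0^1g\big(t,z+\theta(z'-z)\big)\cdot(z'_t-z_t)\,dt\,d\theta .$$

The vector $g(t,z)$ is the marginal utility of the outcomes at time $t$. It is a time-dependent version of the local utility of Machina (1982). In general it depends on the whole stream, including its future.

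**Corollary 5.4** *A differentiable criterion admits no regret if and only if $g(t,z)$ and $g(t,z')$ lie on a common closed ray from the origin whenever $z$ and $z'$ agree on $[0,t]$.*

**Proof:** Assume the ray condition. For each $h$ of length $t$, all the vectors $g(t,hw)$ are nonnegative multiples of a single vector $u(h)$. In the menu game, let P1 pick $\xi_b\in A_b$ that maximizes $u(h)$, where $h$ is his stream up to time $t=(b-1)/N$.

For a selection $a$, put $z^b=(\xi_1,\dots,\xi_b,a_{b+1},\dots,a_N)$. By uniform continuity of $g$,

$$F(z^b)-F(z^{b-1})=\tfrac1N\big[g(t,z^{b-1})\cdot(\xi_b-a_b)+o(1)\big]\ge-o(1/N),$$

uniformly in $b$, the menus and $a$. Summing over $b$ gives $\limsup_Np_N(L)\le0$, and Theorem 3.3 applies.

Suppose instead that the condition fails at $(t,z,z')$. Then $t<1$, and $g=g(t,z)$ and $g'=g(t,z')$ are nonzero. Choose lotteries $\mu,\nu$ for which $\mu-\nu$ is a positive multiple of $g/\|g\|_2-g'/\|g'\|_2$. Then

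$$g\cdot(\mu-\nu)>0>g'\cdot(\mu-\nu).$$

Let $h$ be the common past, and let $w,w'$ be the parts of $z,z'$ after time $t+s$. For small $s$, these signs persist throughout $[t,t+s]$ at all streams $hcw$ and $hcw'$, respectively. The continuation $w$ then forces $c=\mu^s$ in (D), while $w'$ forces $c=\nu^s$. So (D) fails. □

### 5.3 Almost Sure Convergence

Hannan consistency is often required of a single strategy over an infinite horizon. Extend $F$ to streams of any positive length by rescaling time to $[0,1]$. Say that $x$ *strongly dominates* $a$ if $F(xw)\ge F(aw)$ for continuations $w$ of every finite length, including zero. Let $(\mathrm D_\infty)$ be Condition (D) with strong dominance, for all $t\ge0$ and $s>0$.

**Theorem 5.5** *Condition $(\mathrm D_\infty)$ holds if and only if, in every game form, P1 has a strategy such that $\limsup_n\mathrm{Reg}_n\le0$ almost surely against every strategy of P2.*

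**Proof:** Assume $(\mathrm D_\infty)$. Strong dominance is transitive, closed and preserved by common extensions, so the proof of Lemma 5.2 applies to it. Use the strategy of Proposition 3.5 with two changes.

First, the guide answers $\tilde\alpha_k$ with the average of a stream $c_k$ of length one, supplied by Lemma 5.2 for the past $c_1\cdots c_{k-1}$ and the menu $\{\tilde\alpha_k^i\}_i$. As in (5.1),

$$F(c_1\cdots c_n)\ge F(\tilde\alpha_1^i,\dots,\tilde\alpha_n^i)\quad\text{for all } n \text{ and } i. \tag{5.3}$$

Second, take $q_k=E_{k-1}$, as in Blackwell (1956). By (4.3) and (4.6),

$$\mathbb E\big(\|E_k\|_2^2\mid\text{past}\big)\le\|E_{k-1}\|_2^2+Q,\qquad Q=2(|I|+1).$$

It follows that $\|E_k\|_2^2/k^2+Q\sum_{l>k}l^{-2}$ is a nonnegative supermartingale whose mean tends to zero. Thus $E_k/k\to0$ almost surely, and hence $\max_{k\le n}\|E_k\|_\infty/n\to0$. After rescaling, the real streams are within $o(1)$ of those in (5.3), which proves the claim.

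If $(\mathrm D_\infty)$ fails, then for each $c$ some continuation makes the bracket in (5.2) positive. By compactness, there are $\epsilon>0$ and finitely many continuations such that, for each $c$, one of them makes it at least $\epsilon$.

Let P2 repeat his three-phase strategy with these continuations, using $n_l\ge l^4$ stages per unit of length in the $l$-th repetition. Choose $n_l$ so large that the earlier repetitions occupy $o(n_l)$ stages, and count them as an arbitrarily played initial part of the current one. The sampling errors in Lemma 2.1(iii) have summable expectations. Almost surely, the regret at the end of the $l$-th repetition is therefore at least $\epsilon-o(1)$. □

## 6 Games with Variable Stage Duration

We now take outcomes to be pairs $(r,\tau)$ with $\tau>0$. For a stream $z$, let $T(t)=\tau\cdot Z(t)$ be the elapsed real time. Define the *rate profile* $\varrho_z$ on $[0,T(1)]$ by

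$$\varrho_z(T(t))=\frac{r\cdot z_t}{\tau\cdot z_t}.$$

The profiles are uniformly bounded. Their primitives $(r\cdot Z)\circ T^{-1}$ and their lengths depend continuously on $z$. Hence the profiles depend continuously on $z$ in the weak\* sense.

### 6.1 The Reward Rate and Its Unit-Free Variants

For the reward rate (2.1), the marginal utility is $(r-F(z)\tau)/T(1)$, up to a constant vector. The price of time is the final rate $F(z)$, which the past does not determine.

Suppose that the points of $\Omega$ are not collinear. Then $r$ and $\tau$ are linearly independent modulo constants and $F$ is not constant, so the test of Corollary 5.4 fails at $t=0$. If the points are collinear, $F$ is a monotone function of a single average, and Hannan's theorem applies. Thus the reward rate admits no regret exactly when $\Omega$ is collinear.

In the remaining cases, Theorem 3.3 describes the best that can be done. Consider any guarantee $\mathbb E[\phi(\max_iF(a^i))-\rho_n]\le o(1)$, with $\phi$ continuous and nondecreasing. If it is achievable in all games with outcomes in $\Omega$, then it is achieved by logistic fictitious play with adapted utilities, restarted in each block. By Corollary 3.4, it is also achievable without observing the opponent.

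One might hope to recover Hannan's theorem by measuring the reward rate differently. Call a criterion a *unit-free rate* if

$$F(z)=G\big(x\mapsto\varrho_z(xT(1))\big),$$

where $G$ is a functional on $L^\infty[0,1]$ that is weak\* continuous on bounded sets and assigns to each constant function its value. This class includes $\rho_n$, averages weighted by the elapsed fraction of real time, and the lowest running average over the second half of the play.

**Theorem 6.1** *For every unit-free rate there is a set of four outcomes on which it does not admit no regret.*

**Proof:** For $x>0$, let $f_\pm(x)$ be the value of $G$ at the profile that equals $0$ up to $x/(1+x)$ and $\pm1$ thereafter. These functions are continuous, with $f_\pm(0+)=\pm1$ and $f_\pm(\infty)=0$. Let $x_+$ be the largest solution of $f_+(x)=1/2$, and let $x_-$ be the smallest solution of $f_-(x)=-1/2$. Take the outcomes

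$$\mu=(0,1),\qquad\nu=(0,2),\qquad\omega_+=(1/x_+,\,1/x_+),\qquad\omega_-=(-2/x_-,\,2/x_-).$$

In (D), let $h$ be empty and $s=1/2$. A mixture $c$ of $\mu$ and $\nu$ has some mean duration $\theta\in[1,2]$. Followed by $\omega_+$, it has value $f_+(\theta x_+)$, which is below the value obtained by $\mu$ unless $\theta=1$. Followed by $\omega_-$, it has value $f_-(\theta x_-/2)$, which is below the value obtained by $\nu$ unless $\theta=2$. So (D) fails. □

This suggests using a time scale that P1's actions cannot stretch. We consider two ways of supplying one.

### 6.2 Moving Averages

For a probability density $\varphi$ on $(0,\infty)$, define the criterion

$$F_\varphi(z)=\int_0^{T(1)}\varrho_z(T(1)-y)\,\varphi(y)\,dy .$$

In the $n$-stage game, reward earned $y$ time units before the end has weight $\varphi(y/n)/n$.

**Theorem 6.2** *The criterion $F_\varphi$ admits no regret on every finite outcome set if and only if $\varphi(y)=\beta e^{-\beta y}$ almost everywhere, for some $\beta>0$. In that case $R_n(\Gamma)=O(n^{-1/2})$ in every game form.*

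**Proof:** For the exponential density, $F_\varphi(z)=\beta\int_0^1e^{-\beta(T(1)-T(t))}\,r\cdot z_t\,dt$. Hence $F_\varphi(xw)=A(w)U(x)+B(w)$, where $A(w)>0$ and $U(x)$ is the moving average at the end of $x$. Of any two streams of equal length, one therefore dominates the other, and (D) holds. Integration by parts shows that $F_\varphi$ is Lipschitz for $d$, so Proposition 3.5 gives the rate.

Conversely, assume (D) for all finite outcome sets. Fix $p>0$, and let $y,y'>0$ be such that $y,y',y+p,y'+p$ are Lebesgue points of $\varphi$. We claim that

$$\varphi(y+p)\varphi(y')=\varphi(y'+p)\varphi(y). \tag{6.1}$$

Otherwise, suppose that the left side is larger. Then $\varphi(y')>0$, and a number $\kappa$ slightly above $\varphi(y'+p)/\varphi(y')$ satisfies

$$\varphi(y+p)-\kappa\varphi(y)>0>\varphi(y'+p)-\kappa\varphi(y'). \tag{6.2}$$

Use three phases of length $1/3$. The past $h$ is the constant outcome $(3p,3p)$. The two options are $\mu=(0,3\epsilon)$ and $\nu=(3(1-\kappa)\epsilon,6\epsilon)$. The continuations $w,w'$ are the constant outcomes $(0,3y)$ and $(0,3y')$.

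A mixture $c$ in which $\nu$ has overall weight $\theta$ lasts $(1+\theta)\epsilon$ units of real time. It earns $(1-\kappa)\theta\epsilon$, at a rate that is bounded independently of $\epsilon$. By the Lebesgue property, uniformly in $c$,

$$F_\varphi(hcw)=\int_y^{y+p}\varphi+(1+\theta)\epsilon\big(\varphi(y+p)-\varphi(y)\big)+(1-\kappa)\theta\epsilon\,\varphi(y)+o(\epsilon).$$

The coefficient of $\theta\epsilon$ is $\varphi(y+p)-\kappa\varphi(y)$. The same expansion holds for $w'$, with $y'$ in place of $y$. By (6.2), matching $\nu$ under $w$ requires $\theta\ge1-o(1)$, while matching $\mu$ under $w'$ requires $\theta\le o(1)$. This contradicts (D) for small $\epsilon$, and proves (6.1).

Let $S(p)=\int_p^\infty\varphi$. Integrating (6.1) over $y'>0$ and $y>p'$ gives $S(p+p')=S(p)S(p')$. Since $S$ is continuous, with $S(0)=1$ and $S(\infty)=0$, it is a decaying exponential. □

### 6.3 A Reward Rate for Which Hannan's Theorem Holds

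The stage counter provides another time scale, and it requires no known horizon. The usual reward rate satisfies

$$\rho_k=\theta_k\rho_{k-1}+(1-\theta_k)\frac{r_k}{\tau_k},\qquad\theta_k=\frac{\tau_1+\dots+\tau_{k-1}}{\tau_1+\dots+\tau_k}.$$

Fix $\beta>0$, and define $\tilde\rho_k$ by the same recursion with $\theta_k=(1-1/k)^{\beta\tau_k}$. If all durations equal $1/\beta$, then $\tilde\rho_k=\rho_k$. Let $\tilde\rho_k^{\,i}$ be the corresponding quantity for the fixed action $i$.

**Theorem 6.3** *In every finite variable-duration game, P1 has a strategy such that, against every strategy of P2,*

$$\liminf_{n\to\infty}\Big(\tilde\rho_n-\max_{i\in I}\tilde\rho_n^{\,i}\Big)\ge0\quad\text{a.s.}$$

*Moreover, $\tilde\rho_n-\rho_n\to0$ on every play along which the empirical distribution of outcomes converges.*

**Proof:** For a stream $z$, put

$$V_z(t)=\int_0^t\frac{\beta\,r\cdot z_s}{s}\exp\Big(-\beta\int_s^t\frac{\tau\cdot z_y}{y}\,dy\Big)\,ds,\qquad F(z)=V_z(1).$$

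This is a weighted mean of the rates $r\cdot z_s/\tau\cdot z_s$, with total weight one. The formula is invariant under rescaling of time. Evaluating it one stage at a time shows that $F$ assigns the value $\tilde\rho_n$ to the first $n$ outcomes.

In $V_z(1)$, the interval $[0,\delta]$ carries weight at most $\delta^{\beta\min\tau}$, and the integral over $[\delta,1]$ is continuous in $z$. Thus $F$ is a uniform limit of continuous functions, and is a criterion.

For $t'>t$, the value $V_z(t')$ is an increasing affine function of $V_z(t)$, with coefficients that depend only on the stream between $t$ and $t'$. Of two streams of length $t$, the one with the larger value of $V_z(t)$ therefore strongly dominates the other. Hence $(\mathrm D_\infty)$ holds, and Theorem 5.5 gives the first claim.

If the empirical distribution converges to $\mu$, the $n$-stage streams converge in $d$ to the constant stream $\mu$. Both $\tilde\rho_n$ and $\rho_n$ then tend to $r\cdot\mu/\tau\cdot\mu$. □

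## 7 Concluding Remarks

For continuous criteria, regret minimization separates into two tasks. The first is to choose an adapted utility, which is a deterministic problem and involves no game form. The second is to learn under that utility, for which the additive theory suffices. Theorem 3.3 shows that nothing is lost by this separation. The regret that remains is the cost of not knowing future menus, and Theorem 5.1 says when this cost is zero.

The results have two limits of scope. They concern guarantees that hold in all game forms over a given outcome set, and a particular game may allow more. They also use continuity in the metric $d$, which excludes criteria that are sensitive to the order of neighboring stages, such as switching costs.

Two quantitative questions remain open. We do not know whether the exponent $1/5$ in Corollary 3.4 can be raised to $1/2$ for all Lipschitz regret functions. Also, the construction in Proposition 4.4 uses exponentially many artificial alternatives and an optimal strategy of the announced game. It would be useful to identify the criteria for which a nearly optimal adapted utility can be computed efficiently.
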